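# The Price of an Unknown Transform in Generalized Low-Rank Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for parameter tensors of low tubal rank are given the transform under which the rank is low. In this paper, we determine the minimax regret when the transform is not given. For $d\times d\times d$ parameters of bounded tubal rank under an unknown orthogonal transform, the minimax regret over arm sets is $\widetilde\Theta(\min\{T,d^{5/2}\sqrt T\})$. This holds for linear, logistic and Poisson rewards, and the lower bound allows unlimited computation. For linear rewards, we exhibit an arm set and a class of incoherent parameters on which revealing the transform lowers the minimax regret from $d^{5/2}\sqrt T$ to $d^2\sqrt T$, although both models have $\Theta(d^2)$ degrees of freedom. We also show that the minimax regret for CP rank $R$ is $\widetilde\Theta(\min\{T,d^2\sqrt{RT}\})$ throughout the range $d\le R\le d^2$. The lower bounds combine the curvature of a penalized posterior with a phase symmetry that no observation can break.

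**Keywords:** Low-rank tensor bandits; Transformed t-SVD; Minimax regret; Adaptive sensing; Bakry–Émery curvature

## 1. Introduction

In a bandit problem, a learner chooses actions one at a time and observes only their rewards. When an action combines three kinds of objects, its features form a third-order tensor, as does the unknown parameter. Ignoring the structure of a $d\times d\times d$ parameter leads to regret of order $d^3\sqrt T$.

Yi et al. (2023) proposed to exploit low tubal rank, which means that every frontal slice has low rank after a transform $L$ is applied along the third mode. They point to the freedom of choosing $L$ as an advantage of the model. Their algorithm, however, must receive the correct $L$. A tensor of tubal rank one under one transform can have full tubal rank under another.

### 1.1 Applications with an unknown transform

If the third mode represents time, a Fourier or cosine transform is a reasonable guess. For [*drug, target, disease*] triples in precision medicine, or [*user, ad, keyword*] triples in advertising, the third mode has no such ordering. The rows of $L$ then describe latent disease mechanisms or topics, which must be learned from rewards. An orthogonal $L$ has fewer parameters than the slices themselves, so one might expect to learn it at little extra cost.

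### 1.2 Contributions

We address three questions:

- What is the minimax regret when the transform is unknown?
- Can knowledge of the transform change the regret by a power of $d$?
- Covering arguments give regret $\sqrt{pkT}$, up to logarithms, for $k$ degrees of freedom in ambient dimension $p$. Is this optimal for a low-rank model?

#### 1.2.1 Modeling paradigm

We keep the reward model of Yi et al. (2023) and withhold $L$. The hard arm set is an explicit convex body that does not depend on $L$. It satisfies their exploration assumptions up to constants.

#### 1.2.2 Algorithmic paradigm

Without $L$, a standard optimistic policy over a net attains the optimal rate. With $L$, we give an efficient policy that runs one regularized power iteration per slice, all through the same arms. Its guarantee does not involve the smallest singular value.

#### 1.2.3 Theoretical implications

The main contribution is the lower bound. The following rates are tight up to logarithmic factors, after truncation at $T$.

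| Parameter class | Arm set | Minimax regret |
|---|---|---|
| Bounded tubal rank, $L$ unknown | worst case | $d^{5/2}\sqrt T$ |
| CP rank $R$, $d\le R\le d^2$ | worst case | $d^2\sqrt{RT}$ |
| Bounded tubal rank, incoherent, $L$ unknown | $\mathbb X_d$ | $d^{5/2}\sqrt T$ |
| The same with $L$ known (linear rewards) | $\mathbb X_d$ | $d^{2}\sqrt T$ |

The first three rates equal $\sqrt{pkT}$.

#### 1.2.4 Practical implications

On our instances, a learner who knows $L$ can earn a constant fraction of the optimal linear reward after about $d^4$ rounds. A learner who does not needs about $d^5$ rounds. A transform obtained from domain knowledge can therefore be worth much more than its parameter count suggests.

### 1.3 Organization of the paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithms and the regret bounds. Section 5 concludes. Preliminaries and proofs are in the appendices.

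## 2. Related work

Low-rank matrix bandits were studied by Jun et al. (2019), Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024). Lu et al. proved a covering upper bound of order $\sqrt{rd^3T}$ and a lower bound of order $rd\sqrt T$. On spheres and balls, adaptive exploration beats the covering bound (Lattimore and Hao, 2021; Huang et al., 2021). For sparse vectors, in contrast, $\sqrt{pkT}$ is optimal (Lattimore and Szepesvári, 2020), and adaptive sensing gives little improvement (Arias-Castro et al., 2013).

Tensor bandits have been considered under Tucker rank (Zhou et al., 2020; Shi et al., 2023), CP rank (Idé et al., 2022), tubal rank (Yi et al., 2023) and general regularizers (Li et al., 2025). The lower bound of Shi et al. counts the parameters of the Tucker core. Liu et al. (2026) obtain matching bounds for random menus of fixed size, again with a supplied transform. Data-dependent transforms have been used in offline problems (Song et al., 2020; Kong et al., 2021).

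The closest lower bounds for adaptive measurements are those of Kacham and Woodruff (2023), on rounds of adaptivity in matrix recovery, and Khoury (2027), on exact contractions of one noisy tensor. We need a different statement: for our arms, adaptivity saves at most logarithmic factors over random exploration. We know of no published lower bound that matches the covering rate for a matrix or tensor class with $k$ polynomially smaller than $p$ on a fixed arm set.

Several ingredients are borrowed. Algorithm 1 follows Russo and Van Roy (2013) and Lu et al. (2021). Algorithm 2 builds on the noisy power method (Hardt and Price, 2014; Huang et al., 2021). The lower bound uses the curvature method of Bakry and Émery (1985), the trace method of Ahlswede and Winter (2002), and semigroup estimates for matrix norms in the spirit of Huang and Tropp (2021). Gheissari and Jagannath (2019) applied uniform curvature bounds to spherical spin glasses. Here curvature is controlled only at typical points, and the new step is to combine this weaker control with a penalty and a continuous symmetry.

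## 3. The generalized low-rank tensor bandits model with an unknown transform

The learner knows a nonempty compact arm set $\mathbb X\subset\mathbb R^{d\times d\times d}$ and the horizon $T$. In round $t$ it chooses $\mathcal X_t\in\mathbb X$. The reward $y_t$ has density
$$
\exp\big(y\eta_t-b(\eta_t)\big),\qquad \eta_t=\langle\mathcal X_t,\mathcal W^*\rangle,
$$
with respect to a fixed measure. Its mean is $\mu(\eta_t)$, where $\mu=b'$. The regret is
$$
\operatorname{Reg}_T=\sum_{t=1}^T\big[\mu(\operatorname{val}(\mathcal W^*))-\mu(\eta_t)\big],\qquad \operatorname{val}(\mathcal W)=\max_{\mathcal X\in\mathbb X}\langle\mathcal X,\mathcal W\rangle .
$$

**Assumption 1 (Boundedness).** $\|\mathcal W^*\|_F\le1$, and $\|\mathcal X\|_F\le1$ for all $\mathcal X\in\mathbb X$.

**Assumption 2 (Link function).** The function $b$ is finite on a neighborhood of $[-2,2]$, and $0<m\le b''\le M$ on $[-2,2]$.

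These assumptions cover logistic rewards, Poisson rewards, and *linear rewards*, by which we mean $y_t\sim N(\eta_t,1)$. The positive constants $c,C,d_0$ below depend only on $m$ and $M$.

Let $\mathbb W_r(L)$ be the set of tensors of Frobenius norm at most one and tubal rank at most $r$ under $L$. Let $\mathbb W_r$ be its union over all orthogonal $L$. Let $\mathbb W^{\rm cp}_R$ be the set of tensors of norm at most one and CP rank at most $R$. For a class $\mathbb W$, define
$$
\mathfrak R_T(\mathbb X,\mathbb W)=\inf_{\text{policies}}\ \sup_{\mathcal W^*\in\mathbb W}\mathbb E\operatorname{Reg}_T,\qquad \mathfrak R_T(\mathbb W)=\sup_{\mathbb X}\mathfrak R_T(\mathbb X,\mathbb W).
$$

**Definition 1 (Flat arms).** Let $\|\mathcal X\|_{\rm u}$ be the largest spectral norm among the three unfoldings of $\mathcal X$. Set
$$
\mathbb X_d=\{\mathcal X:\ \|\mathcal X\|_F^2+d\,\|\mathcal X\|_{\rm u}^2\le1\}.
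$$

Flatness is typical of random arms. A tensor with independent $N(0,c/d^3)$ entries lies in $\mathbb X_d$ with high probability. Conditioning on this event gives a sub-Gaussian exploration distribution with covariance of order $d^{-3}I$. Moreover, under every orthogonal transform, the slices of an arm in $\mathbb X_d$ have spectral norm at most $d^{-1/2}$. Yi et al. (2023) derive a bound of this kind from their singular value gap condition.

**Definition 2 (Incoherence).** For $\kappa\ge1$, let $\mathbb W_{r,\kappa}(L)$ consist of the tensors in $\mathbb W_r(L)$ that satisfy
$$
\sum_kP_k^{\rm col}\preceq\kappa I,\qquad \sum_kP_k^{\rm row}\preceq\kappa I.
$$
Here $P_k^{\rm col}$ and $P_k^{\rm row}$ project onto the column and row spaces of the $k$th transformed slice. Let $\mathbb W_{r,\kappa}$ be the union over orthogonal $L$.

Incoherence prevents many slices from sharing one singular direction. It places no condition on the singular values.

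## 4. Algorithms and minimax regret

### 4.1 The algorithms

#### 4.1.1 Unknown transform: optimism over a net

Tubal rank $r$ implies CP rank at most $rd$, so it suffices to treat $\mathbb W_R^{\rm cp}$. Write
$$\ell_t(\mathcal V)=\sum_{l\le t}\big[y_l\langle\mathcal X_l,\mathcal V\rangle-b(\langle\mathcal X_l,\mathcal V\rangle)\big].$$

**Algorithm 1.** Take a smallest $1/T$-net $\mathcal N\subset\mathbb W_R^{\rm cp}$ in Frobenius norm, and set $\zeta=3\log(T|\mathcal N|)+M$. In round $t$:

1. Form $\mathcal C_t=\{\mathcal V\in\mathcal N:\ell_{t-1}(\mathcal V)\ge\max_{\mathcal N}\ell_{t-1}-\zeta\}$.
2. Choose $(\mathcal X_t,\mathcal V_t)$ to maximize $\langle\mathcal X,\mathcal V\rangle$ over $\mathbb X\times\mathcal C_t$, and play $\mathcal X_t$.

#### 4.1.2 Known transform: parallel power iterations

Consider linear rewards on $\mathbb X_d$. This set is invariant under orthogonal transforms, so we may take $L=I$. Write $W_1,\dots,W_d$ for the slices of $\mathcal W^*$. Let $P$ be the least even integer that is at least $2+\log_2(73d)$. For a large absolute constant $C_1$, put
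$$
s=\lceil C_1(r+\log(dT))\rceil,\qquad K=5625\,\kappa rs^2Pd^4 .
$$

Call $A_1,\dots,A_d\in\mathbb R^{d\times s}$ *admissible* if every $\|A_k\|\le1$ and $\|[A_1\cdots A_d]\|\le3\sqrt\kappa$. Let $O$ be the orthogonal cosine transform matrix, so that $|O_{ik}|\le\sqrt{2/d}$. A *probe* plays the following arm $n$ times for each $i,j\in[d]$ and $l\in[s]$:
$$
\mathcal X^{(k)}=\frac{O_{ik}}{5\sqrt\kappa}\,e_{k+j}(A_ke_l)^\top,\qquad k\in[d], \tag{1}
$$
where $k+j$ is taken modulo $d$. Averaging the repetitions and applying $5\sqrt\kappa\,O^\top$ in the index $i$ yields
$$
Y_k=W_kA_k+\Xi_k,\qquad k\in[d].
$$
The entries of the $\Xi_k$ are independent $N(0,25\kappa/n)$. Transposing the slices in (1) probes $W_k^\top$ instead.

**Algorithm 2.** For $n=1,2,4,\dots$, until the horizon is reached:

1. Set $N=Pd^2sn$, $\tau=225\kappa ds/n$, and $A_k=0$ for all $k$.
2. For $j=1,\dots,P-1$, probe $(W_k)_k$ if $j$ is odd and $(W_k^\top)_k$ if $j$ is even. After each probe, set $A_k\leftarrow Y_k(Y_k^\top Y_k+\tau I)^{-1/2}$.
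3. Probe $(W_k^\top)_k$ and form $\widehat{\mathcal W}$ with slices $A_kY_k^\top$.
4. If $\operatorname{val}(\widehat{\mathcal W})\ge\sqrt{K/N}+\sqrt{KT}/N$, play the best arm for $\widehat{\mathcal W}$ in all remaining rounds.

If an inadmissible family arises, the algorithm plays $0$ thereafter. It uses only matrix decompositions and linear optimization over the convex set $\mathbb X_d$.

### 4.2 Regret analysis

The lower bounds rest on a statement about one hidden component. Identify $\mathbb C^k$ with $\mathbb R^{2k}$, and let $\mathbb S\subset(\mathbb C^k)^3$ be the product of the three unit spheres.

**Definition 3 (Phase invariance).** A real trilinear form $f$ on $(\mathbb R^{2k})^3$ is *phase invariant* if $f\circ Q_\vartheta=f$ for all real $\vartheta$, where
$$
Q_\vartheta(x_1,x_2,x_3)=(e^{\mathrm i\vartheta}x_1,\ e^{\mathrm i\vartheta}x_2,\ e^{-2\mathrm i\vartheta}x_3).
$$
We write $\|f\|_{\rm u}$ for the unfolding norm of its coefficient tensor.

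**Theorem 1 (Adaptive measurements of one component).** *Let $k$ exceed an absolute constant, let $0<\sigma\le1$, and let $x$ be uniform on $\mathbb S$. In each round $t\le T$, a learner uses its past observations and an independent seed to choose a number $o_t$ and a phase-invariant form $f_t$. Suppose that $\|f_t\|_{\rm u}\le\sigma$ and that $|o_t+f_t|\le1$ on $\mathbb S$. The learner observes a reward with natural parameter $o_t+f_t(x)$. Then there is a random weight $\omega\in[0,1]$ such that*
$$
\mathbb E[1-\omega]\le CT\sigma^2\frac{\log^3k}{k^3},\qquad \max_{t\le T}\mathbb E[\omega f_t(x)^2]\le C\sigma^2\frac{\log k}{k}.
$$

A learner who knew $x$ could make $f_t(x)$ of order $\sigma$. Theorem 1 shows that reaching this level with constant probability takes about $k^3/\sigma^2$ rounds. Applying it to each component of a random tensor gives our main result.

**Theorem 2 (Minimax regret with an unknown transform).** *For $d\ge d_0$, $1\le r\le d$ and $T\ge1$,*
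$$
c\min\Big\{T,\frac{d^{5/2}\sqrt T}{\log^{3/2}d}\Big\}\le\mathfrak R_T(\mathbb W_r)\le C\min\big\{T,\ d^{5/2}\sqrt{rT}\log(dT)\big\}.
$$
*The lower bound also holds for $\mathfrak R_T(\mathbb X_d,\mathbb W_{2,2})$.*

For CP rank, the dependence on the rank is tight as well.

**Theorem 3 (Minimax regret for CP rank).** *For $d\ge d_0$, $d\le R\le d^2$ and $T\ge1$,*
$$
c\min\Big\{T,\frac{d^2\sqrt{RT}}{\log^2d}\Big\}\le\mathfrak R_T(\mathbb X_d,\mathbb W_R^{\rm cp})\le\mathfrak R_T(\mathbb W_R^{\rm cp})\le C\min\big\{T,\ d^2\sqrt{RT}\log(dT)\big\}.
$$

The last theorem shows that the difficulty of the instances in Theorem 2 comes from the transform.

**Theorem 4 (The price of the transform).** *Let the rewards be linear and $d\ge d_0$. For every orthogonal $L$ and every $\mathcal W^*\in\mathbb W_{r,\kappa}(L)$, Algorithm 2 satisfies*
$$
\mathbb E\operatorname{Reg}_T\le Cd^2\big(r+\log(dT)\big)\sqrt{\kappa rT\log d}.
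$$
*For fixed $r\ge2$ and $\kappa\ge5$,*
$$
\mathfrak R_T(\mathbb X_d,\mathbb W_{r,\kappa}(L))=\widetilde\Theta(\min\{T,d^2\sqrt T\}),\qquad
\mathfrak R_T(\mathbb X_d,\mathbb W_{r,\kappa})=\widetilde\Theta(\min\{T,d^{5/2}\sqrt T\}).
$$

For comparison, the bound stated by Yi et al. (2023) is at least of order $d^2\sqrt T/\omega_{\min}$, where $\omega_{\min}$ is the least nonzero singular value of the transformed slices. If a constant fraction of the slices are nonzero, Assumption 1 forces $\omega_{\min}=O(d^{-1/2})$. Their bound is then at least $d^{5/2}\sqrt T$. At bounded rank, this is the optimal rate *without* the transform. On the instances of Theorem 4, the transform permits an improvement by $\sqrt d$.

## 5. Conclusion and future work

We determined the minimax regret for bounded tubal rank under an unknown transform and for every CP rank between $d$ and $d^2$. In both models the covering bound is optimal, and parameter counting misses the cost of learning the transform.

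Several questions remain open. Theorem 2 leaves a gap of $\sqrt r$ for growing $r$. Algorithm 1 takes exponential time. Theorem 4 concerns linear rewards and incoherent parameters on $\mathbb X_d$, so it does not determine the worst-case regret with a known transform. Finally, our lower bound uses flatness and does not cover the full Frobenius ball of arms.

## Appendix A. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the Schatten norm. The $k$th frontal slice of $\mathcal W$ is $\mathcal W^{(k)}$. The unfolding $\mathcal W_{(j)}$ is the matrix whose rows are indexed by mode $j$. The tubal rank under $L$ is the largest rank among the transformed slices $\sum_lL_{kl}\mathcal W^{(l)}$ (Kernfeld et al., 2015). The CP rank is the least number of real outer products $u\circ v\circ w$ that sum to $\mathcal W$.

By Assumption 2, the noise $z=y-\mu(\eta)$ satisfies
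$$
\mathbb Ee^{az}=e^{b(\eta+a)-b(\eta)-ab'(\eta)}\le e^{Ma^2/2}\qquad(|\eta|,|a|\le1). \tag{2}
$$

We use four standard facts.

**(F1) Gradient estimate.** Let $V$ be smooth on a compact Riemannian manifold without boundary. Let $P_s$ and $\xi_s$ be the semigroup and diffusion generated by $\mathscr L=\Delta-\nabla V\cdot\nabla$, for which $e^{-V}d\mathrm{vol}$ is invariant. If $\mathrm{Ric}+\operatorname{Hess}V\succeq\chi I$ for a continuous function $\chi$, then for smooth $\varphi$,
$$
|\nabla P_s\varphi|^2(x)\le\mathbb E_x\Big[e^{-2\int_0^s\chi(\xi_v)dv}\,|\nabla\varphi|^2(\xi_s)\Big].
$$
Indeed, Bochner's formula (Bakry et al., 2014) gives $\partial_sh_s\le\mathscr Lh_s-2\chi h_s$ for $h_s=|\nabla P_s\varphi|^2$. Hence $h_{s-v}(\xi_v)\exp(-2\int_0^v\chi(\xi_u)du)$ is a submartingale in $v$.

**(F2) Gaussian matrices** (Vershynin, 2018). Let $G$ be an $a\times a'$ standard Gaussian matrix. If $a\le a'$, its singular values lie within $\sqrt a+t$ of $\sqrt{a'}$ with probability at least $1-2e^{-t^2/2}$. For any dimensions and fixed $B$, Chevet's inequality gives $\mathbb E\|GB\|\le C(\sqrt a\|B\|+\|B\|_F)$. The latter bound extends to complex matrices by taking real and imaginary parts.

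**(F3) Sign patterns** (Matoušek, 2002, Theorem 6.2.1). For $s\ge k\ge2$, any $s$ real polynomials of degree at most three in $k$ variables realize at most $(150s/k)^k$ patterns in $\{-,0,+\}^s$.

**(F4) Elliptical potential** (Abbasi-Yadkori et al., 2011). If $x_t\in\mathbb R^p$, $|x_t|\le1$ and $A_t=I+\sum_{l<t}x_lx_l^\top$, then $\sum_{t\le T}x_t^\top A_t^{-1}x_t\le2p\log(1+T)$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Put
$$
D=6k,\quad \rho=2k-2,\quad q=\lceil\log D\rceil,\quad \lambda=\frac{2\log(2D)}\rho,\quad \beta=4M\lambda^2,\quad \tau=\frac{\sigma^2}D .
$$
We take $k$ large enough that $\lambda\le1/5$. The manifold $\mathbb S\subset\mathbb R^D$ has Ricci curvature $\rho I$. For a smooth function $\varphi$ on $\mathbb R^D$ and a vector $\xi$ tangent to $\mathbb S$ at $x$, the Riemannian Hessian is
$$
\operatorname{Hess}\varphi(\xi,\xi)=\varphi''(x)[\xi,\xi]-\sum_{j=1}^3\langle\nabla_j\varphi(x),x_j\rangle|\xi_j|^2, \tag{3}
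$$
with Euclidean derivatives on the right.

For symmetric $D\times D$ matrices, define
$$
F(A)=(\tau^q+\operatorname{tr}A^{2q})^{1/q}.
$$
This function is smooth and invariant under orthogonal conjugation. It is convex, being the squared $\ell_{2q}$ norm of $(\sqrt\tau,\|A\|_{2q})$. Since $D^{1/q}\le e$,
$$
\|A\|^2\le F(A)\le\tau+e\|A\|^2. \tag{4}
$$

**Lemma 1.** *Let $f$ be trilinear, and let $H(y)=f''(y)$ be its Euclidean Hessian, which is linear in $y$.*

*(a) For every matrix $G$ with columns $g_a\in\mathbb R^D$, $\ \sum_aH(g_a)^2\preceq2\|f\|_{\rm u}^2\|G\|^2I$.*

*(b) On $\mathbb S$, $\ |f|\le\|H\|$ and $\|\operatorname{Hess}f\|\le2\|H\|$.*

*(c) On $\mathbb S$, $\ \operatorname{Hess}(F\circ H)\succeq-2(F\circ H)I$.*

*(d) For symmetric $A$ and $B_a$, $\ \sum_aF''(A)[B_a,B_a]\le4eq\,\|\sum_aB_a^2\|$.*

*Proof.* The diagonal blocks of $H(y)$ vanish. Its $(1,2)$ block is $f(\cdot,\cdot,y_3)$, and the other blocks are analogous.

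(a) Direct multiplication gives
$$
\sum_{i\le D}H(e_i)^2=2\operatorname{diag}\big(f_{(1)}f_{(1)}^\top,\ f_{(2)}f_{(2)}^\top,\ f_{(3)}f_{(3)}^\top\big).
$$
For a unit vector $v$, the linear map $N_v:y\mapsto H(y)v$ therefore has $\|N_v\|_F^2\le2\|f\|_{\rm u}^2$. Now use $\sum_a|H(g_a)v|^2=\|N_vG\|_F^2\le\|N_v\|_F^2\|G\|^2$.

(b) We have $f(x)=x_1^\top f(\cdot,\cdot,x_3)x_2$, which gives the first bound. The second follows from (3), since $\langle\nabla_jf,x_j\rangle=f$.

(c) The Euclidean Hessian of $F\circ H$ is positive semidefinite. Let $A=H(x)$, and obtain $A_j$ by setting the $j$th block row and block column of $A$ to zero. Then $\|A_j\|_{2q}\le\|A\|_{2q}$, and Hölder's inequality gives
$$
\langle\nabla_j(F\circ H),x_j\rangle=F'(A)[A_j]=2F(A)^{1-q}\operatorname{tr}(A^{2q-1}A_j)\le2F(A).
$$
Apply (3).

(d) In an eigenbasis of $A$, the weighted arithmetic–geometric mean inequality gives $\operatorname{tr}(A^iBA^{2q-2-i}B)\le\operatorname{tr}(A^{2q-2}B^2)$. Together with the concavity of $t\mapsto t^{1/q}$, this yields
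$$
F''(A)[B,B]\le2(2q-1)F(A)^{1-q}\operatorname{tr}(A^{2q-2}B^2).
$$
Sum over $B_a$ and use $\operatorname{tr}A^{2q-2}\le D^{1/q}F(A)^{q-1}$. ∎

Let $\mathcal F_t$ be generated by the seed and the first $t$ rewards. Thus $o_{t+1}$ and $f_{t+1}$ are $\mathcal F_t$-measurable. With $H_t=f_t''$, define the following functions on $\mathbb S$:
$$
\Psi_t=\beta\sum_{l\le t}F\circ H_l,\qquad S_t=\sum_{l\le t}\big(y_l-\mu(o_l+f_l)\big)H_l,\qquad K_t=2\|S_t\|+2\Psi_t .
$$

Let $\nu_t$ be the posterior law of $x$ given $\mathcal F_t$, multiplied by $e^{-\Psi_t}$ and *not renormalized*. It has mass at most one. For any nonnegative $\mathcal F_t$-measurable function $\varphi$ on $\mathbb S$,
$$
\mathbb E\,\nu_t(\varphi)=\mathbb E[e^{-\Psi_t(x)}\varphi(x)]. \tag{5}
$$
The density of $\nu_t$ is proportional to $e^{-V_t}$, where
$$
V_t=\Psi_t+\sum_{l\le t}\big[b(o_l+f_l)-y_lf_l\big].
$$

**Lemma 2 (Curvature at typical points).** *On $\mathbb S$, $\ \mathrm{Ric}+\operatorname{Hess}V_t\succeq(\rho-K_t)I$. Moreover, $\mathbb E\,\nu_t(e^{2sK_t})\le e^{\rho s}$ for $0\le s\le\lambda/2$.*

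*Proof.* The Hessian of the sum in $V_t$ is
$$
\sum_lb''(o_l+f_l)\,df_l\otimes df_l-\sum_l\big(y_l-\mu(o_l+f_l)\big)\operatorname{Hess}f_l .
$$
The first term is positive semidefinite. At a given point, freeze the coefficients of the second term and apply Lemma 1(b) to the resulting trilinear form. This bounds its norm by $2\|S_t\|$. Lemma 1(c) gives $\operatorname{Hess}\Psi_t\succeq-2\Psi_tI$, which proves the first claim.

Now condition on the true $x$. The coefficients of $S_t(x)$ are then the noise variables $z_l$. By Lemma 1(a), $2\lambda\|H_l(x)\|\le2\sqrt6\,\lambda\sigma\le1$. Applying (2) to each eigenvalue gives
$$
\mathbb E\big[e^{\pm2\lambda z_lH_l(x)}\mid x,\mathcal F_{l-1}\big]\preceq e^{2M\lambda^2\|H_l(x)\|^2}I\preceq e^{\beta F(H_l(x))/2}I .
$$
By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, each of the two processes $e^{-\Psi_t(x)/2}\operatorname{tr}e^{\pm2\lambda S_t(x)}$ is a supermartingale starting at $D$. Since $2\lambda\le1/2$, equation (5) gives
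$$
\mathbb E\,\nu_t(e^{\lambda K_t})\le\mathbb E\,e^{2\lambda\|S_t(x)\|-\Psi_t(x)/2}\le2D .
$$
The mass of $\nu_t$ is at most one, so Hölder's inequality yields $\mathbb E\,\nu_t(e^{2sK_t})\le(2D)^{2s/\lambda}=e^{\rho s}$. ∎

Curvature at typical points does not by itself exclude a posterior concentrated in well-separated clusters. The next lemma uses phase invariance to show that the local mean is nevertheless small.

**Lemma 3 (The next measurement).** *For $0\le t<T$,*
$$
\mathbb E\big[e^{-\Psi_t(x)}F(H_{t+1}(x))\big]\le C\sigma^2\frac{\log k}k .
$$

*Proof.* Given $\mathcal F_t$, let $P_s$ be the semigroup of $\mathscr L=\Delta-\nabla V_t\cdot\nabla$ on $\mathbb S$. Apply $P_s$ coordinatewise to the inclusion $\mathbb S\to\mathbb R^D$, and call the result $g_s:\mathbb S\to\mathbb R^D$. Thus $g_0(x)=x$.

*Step 1: Bound the derivative of $g_s$.* For a unit vector $a$, the function $\langle a,\cdot\rangle$ has gradient of norm at most one on $\mathbb S$. Apply (F1) to it, take the supremum over $a$, and use Jensen's inequality in time. This gives
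$$
\|dg_s\|^2\le e^{-2\rho s}\,\frac1s\int_0^sP_v(e^{2sK_t})\,dv .
$$
Since $\nu_t$ is invariant under $P_v$, Lemma 2 implies
$$
\mathbb E\,\nu_t(\|dg_s\|^2)\le e^{-\rho s}\qquad(0\le s\le\lambda/2). \tag{6}
$$

*Step 2: Bound $g_s$ itself.* Phase invariance gives $H_l(Q_\vartheta x)=Q_\vartheta H_l(x)Q_\vartheta^\top$. Hence $V_t$ is invariant under the isometries $Q_\vartheta$, and
$$g_s(Q_\vartheta x)=Q_\vartheta g_s(x).$$
Let $\dot Q$ be the derivative of $Q_\vartheta$ at zero. Differentiating gives $dg_s(x)[\dot Qx]=\dot Qg_s(x)$. We have $|\dot Qx|^2=6$ on $\mathbb S$, and $|\dot Qy|\ge|y|$ for all $y\in\mathbb R^D$. Therefore
$$
|g_s(x)|^2\le6\|dg_s(x)\|^2 . \tag{7}
$$

*Step 3: Interpolate.* The function $\Phi=F\circ H_{t+1}$ is fixed given $\mathcal F_t$. We have $\partial_sg_s=\mathscr Lg_s$ and $\nu_t(\mathscr L(\Phi\circ g_s))=0$. With $\partial_a$ ranging over an orthonormal tangent frame, the chain rule and Lemma 1(a),(d) give
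$$
-\frac d{ds}\nu_t(\Phi\circ g_s)=\nu_t\Big(\sum_a\Phi''(g_s)[\partial_ag_s,\partial_ag_s]\Big)\le8eq\sigma^2\,\nu_t(\|dg_s\|^2).
$$
By (4), Lemma 1(a) and (7), we also have $\Phi\circ g_s\le\tau+12e\sigma^2\|dg_s\|^2$. Integrate from $0$ to $\lambda/2$, and use (6) together with $e^{-\rho\lambda/2}=1/(2D)$. We obtain
$$
\mathbb E\,\nu_t(\Phi)\le\sigma^2\Big(\frac{1+6e}D+\frac{8eq}\rho\Big).
$$
Equation (5) completes the proof. ∎

*Proof of Theorem 1.* Take $\omega=e^{-\Psi_T(x)}$. By Lemma 1(b) and (4),
$$\omega f_t(x)^2\le e^{-\Psi_{t-1}(x)}F(H_t(x)).$$
Telescoping and $1-e^{-a}\le a$ give
$$
1-\omega\le\beta\sum_{t\le T}e^{-\Psi_{t-1}(x)}F(H_t(x)).
$$
Both claims follow from Lemma 3 and $\beta\le C\log^2k/k^2$. ∎

### B.2 Proof of the lower bounds in Theorems 2 and 3

Let $n=\lfloor d/4\rfloor$, and identify the first $4n$ coordinates of $\mathbb R^d$ with $\mathbb C^{2n}$. Write $u'=\mathrm iu$. Define a real-linear map $\mathcal J:(\mathbb C^{2n})^{\otimes3}\to\mathbb R^{d\times d\times d}$ by
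$$\langle\mathcal J(Z),a_1\circ a_2\circ a_3\rangle=\tfrac12\operatorname{Re}\big[(a_1\otimes a_2\otimes a_3)^*Z\big],$$
with zeros in the unused coordinates. Each complex entry of $Z$ produces eight real entries. Up to sign, four equal half its real part and four equal half its imaginary part. Thus $\mathcal J$ is an isometry. The same count after contracting one mode gives $\|\mathcal J(Z)\|_{\rm u}\le\|Z\|_{\rm u}$. Explicitly,
$$
\mathcal J(u\otimes v\otimes w)=\tfrac12\big[(u\circ v-u'\circ v')\circ w-(u\circ v'+u'\circ v)\circ w'\big]. \tag{8}
$$

Fix $1\le J\le n$ and put $N=Jn$. For each block $j\in[J]$, let $(u_{ji})_{i\le n}$, $(v_{ji})_{i\le n}$ and $(w_{ji})_{i\le n}$ be uniformly random orthonormal families in $\mathbb C^{2n}$. All $3J$ families are independent. Set
$$
Z_{ji}=u_{ji}\otimes v_{ji}\otimes w_{ji},\qquad\mathcal T_{ji}=\mathcal J(Z_{ji}),\qquad\mathcal S=\sum_{j,i}\mathcal T_{ji}.
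$$
By (8), $\mathcal S$ has CP rank at most $Jd$.

**Lemma 4.** *For an absolute constant $C_2$ and all large $n$, the following event $\mathcal G$ has probability at least $1/2$:*

- *the Gram matrix of the $\mathcal T_{ji}$ has norm at most $3$;*
- *$\|\mathcal S\|_F^2\ge N/2$;*
- *$\|\mathcal S\|_{\rm u}\le C_2\sqrt J$.*

*Proof.* Put $p=8n^3$. Let $\Gamma$ be the complex Gram matrix of the $Z_{ji}$, and let $\Pi_j$ project onto the span of block $j$. The $\Pi_j$ are independent with mean $(n/p)I$. Each block is orthonormal, so
$$
\operatorname{tr}(\Gamma-I)^4=\sum_{j_1\ne j_2\ne j_3\ne j_4\ne j_1}\operatorname{tr}(\Pi_{j_1}\Pi_{j_2}\Pi_{j_3}\Pi_{j_4}).
$$
A term with four distinct indices has mean $n^4/p^3$. A term with three has mean $n^3/p^2$. A term with two is at most $(\operatorname{tr}\Pi_{j_1}\Pi_{j_2})^2$. Its mean is at most $8n^4/p^2$, because $\mathbb E|Z^*\widetilde Z|^4\le8/p^2$ for components $Z,\widetilde Z$ of different blocks. Hence
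$$
\mathbb E\operatorname{tr}(\Gamma-I)^4\le\frac{N^4}{p^3}+\frac{2N^3}{p^2}+\frac{8J^2n^4}{p^2}\le1 .
$$
The real Gram matrix is $\operatorname{Re}\Gamma$, so the first condition fails with probability at most $1/16$.

The block sums $Z_j=\sum_iZ_{ji}$ are independent and symmetric, with $|Z_j|^2=n$ and $\mathbb EZ_jZ_j^*=(n/p)I$. Thus $\|\mathcal S\|_F^2$ has mean $N$ and variance at most $2N^2/p$. The second condition fails with probability at most $8/p$.

The first unfolding of $\sum_jZ_j$ is $\sum_jU_jB_j^\top$. Here $U_j$ has columns $u_{ji}$, and $B_j$ has orthonormal columns $v_{ji}\otimes w_{ji}$. Realize $U_j$ through the polar decomposition $G_j=U_j(G_j^*G_j)^{1/2}$ of a $2n\times n$ complex Gaussian matrix. The two factors are independent, and $\mathbb E(G_j^*G_j)^{1/2}=\gamma I$ for a scalar $\gamma$. Since $\|G_j\|_1\ge\|G_j\|_F^2/\|G_j\|$, we have $\gamma\ge c\sqrt n$.

The matrix $[B_1\cdots B_J]$ has spectral norm at most $\sqrt J$ and Frobenius norm $\sqrt{nJ}$. Jensen's inequality and (F2) give
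$$
\gamma\,\mathbb E\Big\|\sum_jU_jB_j^\top\Big\|\le\mathbb E\Big\|\sum_jG_jB_j^\top\Big\|\le C\sqrt{nJ}.
$$
The other unfoldings obey the same bound. By Markov's inequality, the third condition fails with probability at most $1/4$ for large $C_2$. ∎

**Lemma 5.** *There is $c_1>0$ such that the following holds for $1\le J\le c_1d/\log d$. For every policy on $\mathbb X_d$, some multiple $\mathcal W^*$ of a realization of $\mathcal S$ satisfies $\|\mathcal W^*\|_F\le1/2$ and*
$$
\mathbb E\operatorname{Reg}_T\ge c\min\Big\{T,\frac{d^2\sqrt{NT}}{\log^{3/2}d}\Big\}.
$$

*Proof.* Relabel the components as $\mathcal T_1,\dots,\mathcal T_N$. For $0<\varepsilon\le1/4$, draw $\mathcal W^*=\alpha\mathcal S$ with $\alpha=\varepsilon/\sqrt N$. If $\|\mathcal W^*\|_F>1$, define the rewards arbitrarily; such outcomes are never used.

On $\mathcal G$, we have $\|\mathcal W^*\|_F\le\sqrt3\,\varepsilon\le1/2$. Also $\|\mathcal S\|_F^2+d\|\mathcal S\|_{\rm u}^2\le CN$, so $\mathcal S/\sqrt{CN}$ is an arm. Consequently, for an absolute constant $c_0>0$,
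$$
\operatorname{val}(\mathcal W^*)\ge c_0\varepsilon\quad\text{on }\mathcal G. \tag{9}
$$

Fix $i$ and let $\mathcal G_i=\{\|\mathcal W^*-\alpha\mathcal T_i\|_F\le1/2\}$. This event contains $\mathcal G$ and depends only on the other components. Condition on all their factors, and suppose $\mathcal G_i$ holds. The three factors of $\mathcal T_i$ are then independent and uniform on the unit spheres of three complex subspaces of dimension $k=n+1$.

The natural parameter in round $t$ is $o_t+f_t$, where
$$
o_t=\langle\mathcal X_t,\mathcal W^*-\alpha\mathcal T_i\rangle,\qquad f_t(u,v,w)=\alpha\langle\mathcal X_t,\mathcal J(u\otimes v\otimes w)\rangle .
$$
The form $f_t$ is phase invariant, and $|o_t+f_t|\le1/2+\alpha\le1$ on the spheres. By (8), $f_t$ is $\alpha/2$ times a signed sum of four rotated restrictions of $\mathcal X_t$. Hence $\|f_t\|_{\rm u}\le\sigma:=2\alpha/\sqrt d$.

Write $a_{ti}=\langle\mathcal X_t,\mathcal T_i\rangle$. Theorem 1, applied conditionally, gives weights $\omega_i\in[0,1]$ with
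$$
\mathbb E[1_{\mathcal G}\,\omega_ia_{ti}^2]\le\frac{C\log d}{d^2},\qquad\mathbb E[1_{\mathcal G}(1-\omega_i)]\le\delta:=\frac{CT\varepsilon^2\log^3d}{Nd^4}.
$$
On $\mathcal G$ we have $\sum_ia_{ti}^2\le3$, so
$$
\sum_i|a_{ti}|\le\sum_i\omega_i|a_{ti}|+\Big(3\sum_i(1-\omega_i)\Big)^{1/2}.
$$
Multiplying by $\alpha$ and taking expectations yields
$$
\mathbb E\big[1_{\mathcal G}|\langle\mathcal X_t,\mathcal W^*\rangle|\big]\le\varepsilon\Big(\frac{C\sqrt{N\log d}}d+\sqrt{3\delta}\Big). \tag{10}
$$

Choose $\varepsilon=c_2\min\{1,d^2\sqrt{N/(T\log^3d)}\}$. For small $c_1$ and $c_2$, the right side of (10) is at most $c_0\varepsilon/4$. Since $\mu'\ge m$ and $\mathbb P(\mathcal G)\ge1/2$, equation (9) gives $\mathbb E[1_{\mathcal G}\operatorname{Reg}_T]\ge mc_0\varepsilon T/4$. Some parameter in $\mathcal G$ has at least this expected regret. ∎

*Lower bound in Theorem 3.* Take $J=\lfloor\min\{R/d,\ c_1d/\log d\}\rfloor$. Then the CP rank is at most $R$, and $N\ge cR/\log d$. Apply Lemma 5. ∎

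*Lower bound in Theorem 2.* Take $J=1$. The real vectors $w_i,w_i'$ for $i\le n$ are orthonormal, so they extend to the rows of an orthogonal matrix $L$. By (8), every transformed slice of $\mathcal S$ has rank at most two. The column spaces $\operatorname{span}\{u_i,u_i'\}$ are mutually orthogonal, and each occurs twice. The same holds for the row spaces. The parameters in Lemma 5 therefore belong to $\mathbb W_{2,2}$, which proves the claim for $r\ge2$.

For $r=1$, use this construction in dimension $\lfloor d/2\rfloor$. Split each transformed slice into its two orthogonal rank-one terms, so that $\mathcal W^*=\mathcal W'+\mathcal W''$. Concatenate along the third mode to form
$$
\widetilde{\mathcal W}=\sqrt2\,[\mathcal W',\mathcal W''],\qquad\widetilde{\mathcal X}=[\mathcal X,\mathcal X]/\sqrt2 .
$$
Both have norm at most one, and $\widetilde{\mathcal W}$ has tubal rank one under $L\oplus L$. Pad both with zeros to size $d\times d\times d$. Since $\langle\widetilde{\mathcal X},\widetilde{\mathcal W}\rangle=\langle\mathcal X,\mathcal W^*\rangle$, the rewards and the regret are unchanged. ∎

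### B.3 Proof of the upper bounds in Theorems 2 and 3

The bound $2MT$ is immediate. As $\mathbb W_r\subset\mathbb W_{rd}^{\rm cp}$, it remains to analyze Algorithm 1.

Put $p=d^3$. The entries of a tensor of CP rank at most $R$ are cubic polynomials in $3Rd$ variables. Compare each entry with every multiple of $1/(pT)$ in $[-1,1]$. Two members of $\mathbb W_R^{\rm cp}$ with the same sign pattern are within distance $1/T$. By (F3), $\log|\mathcal N|\le CRd\log(dT)$.

Fix $\mathcal W^\circ\in\mathcal N$ within $1/T$ of $\mathcal W^*$. Write $\mathcal E_t(\mathcal V)=\sum_{l\le t}\langle\mathcal X_l,\mathcal V-\mathcal W^*\rangle^2$. The processes
$$
\exp\Big(\tfrac12[\ell_t(\mathcal V)-\ell_t(\mathcal W^*)]+\tfrac m8\mathcal E_t(\mathcal V)\Big),\qquad\exp\big(\ell_t(\mathcal W^*)-\ell_t(\mathcal W^\circ)-M\mathcal E_t(\mathcal W^\circ)\big)
$$
are supermartingales. This follows, respectively, from
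$$
b\big(\tfrac{\eta+\eta'}2\big)-\tfrac{b(\eta)+b(\eta')}2\le-\tfrac m8(\eta-\eta')^2,\qquad b(2\eta-\eta')-2b(\eta)+b(\eta')\le M(\eta-\eta')^2,
$$
where all arguments that occur lie in $[-2,2]$. By the maximal inequality, with probability at least $1-2/T$, for all $t\le T$ and $\mathcal V\in\mathcal N$,
$$
\ell_t(\mathcal V)-\ell_t(\mathcal W^\circ)\le\zeta-\tfrac m4\mathcal E_t(\mathcal V).
$$

On this event, $\mathcal W^\circ\in\mathcal C_t$ and $\mathcal E_{t-1}(\mathcal V_t)\le8\zeta/m$. Let $x_t=\operatorname{vec}(\mathcal X_t)$, and define $A_t$ as in (F4). Optimism and the Cauchy–Schwarz inequality bound the regret of round $t$ by
$$
M\Big(\frac1T+\langle\mathcal X_t,\mathcal V_t-\mathcal W^*\rangle\Big)\le\frac MT+M\sqrt{(4+8\zeta/m)\,x_t^\top A_t^{-1}x_t}.
$$
Summing and applying (F4) gives $Cd^2\sqrt{RT}\log(dT)$. The failure event contributes at most $4M$. ∎

### B.4 Proof of Theorem 4

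We first check that (1) defines an arm for every admissible family. Its squared Frobenius norm is at most $1/(25\kappa)$. Its first and third unfoldings have orthogonal rows of squared length at most $2/(25\kappa d)$. By admissibility, its second unfolding has squared norm at most $18/(25d)$. It therefore lies in $\mathbb X_d$, as does its slicewise transpose.

**Lemma 6.** *With probability at least $1-1/T$, every family in Algorithm 2 is admissible, and every completed epoch satisfies $\|\widehat{\mathcal W}-\mathcal W^*\|_F^2\le K/N$.*

*Proof.* Put $\nu^2=25\kappa/n$, so that $\tau=9ds\nu^2$. Consider one probe and one nonzero slice. Let $U\Sigma V^\top$ be the thin SVD of the probed matrix, and let $A$ be the current input. Let $\Pi$ be a rank-$r$ projector on $\mathbb R^s$, determined by the past, whose range contains the rows of $V^\top A$.

Given the past, $G=U^\top\Xi_k/\nu$ is standard Gaussian. For large $C_1$, (F2) and a union bound show that, with probability at least $1-1/T$, all probes and slices satisfy
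$$
\|[\Xi_1\cdots\Xi_d]\|^2\le\tau,\qquad G(I-\Pi)G^\top-G\Pi G^\top\succeq\tfrac s4I . \tag{11}
$$
We work on this event.

*Step 1: Admissibility.* Let $D_k=(Y_k^\top Y_k+\tau I)^{-1/2}$. The updated matrix $A_k^+=Y_kD_k$ has norm at most one. By (11), the concatenation of the $\Xi_kD_k$ has norm at most one. The remainder $A_k^+-\Xi_kD_k$ has norm at most two, and its columns lie in the column space of the probed slice. By incoherence, the concatenation of these remainders has norm at most $2\sqrt\kappa$. The new family is thus admissible.

*Step 2: Progress in one slice.* Put $\Gamma=V^\top AA^\top V$, $\Gamma^+=U^\top A^+(A^+)^\top U$ and $Z=U^\top Y$. Splitting $Z$ along $\Pi$ and using (11) gives
$$
ZZ^\top\succeq\tfrac12\Sigma\Gamma\Sigma-\nu^2G\Pi G^\top+\nu^2G(I-\Pi)G^\top\succeq\tfrac12\Sigma\Gamma\Sigma+\tfrac{s\nu^2}4I .
$$
Also $Y^\top Y\preceq Z^\top Z+\tau I$. The function $\phi(a)=a/(1+a)$ is operator monotone, so
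$$
\Gamma^+\succeq Z(Z^\top Z+2\tau I)^{-1}Z^\top=\phi\Big(\frac{ZZ^\top}{2\tau}\Big)\succeq\phi\Big(\frac{\Sigma\Gamma\Sigma}{4\tau}+\frac I{72d}\Big).
$$
The next probe exchanges $U$ and $V$. By induction, the overlap matrix after $j$ probes dominates $\operatorname{diag}(\gamma_i^j)$, where
$$
\gamma_i^0=0,\qquad\gamma_i^j=\phi\Big(\frac{\Sigma_{ii}^2\gamma_i^{j-1}}{4\tau}+\frac1{72d}\Big).
$$

Suppose $\Sigma_{ii}^2\ge16\tau$. Then $\gamma_i^1\ge1/(73d)$ and $\gamma_i^j\ge\min\{2\gamma_i^{j-1},1/2\}$. Hence $\gamma_i^{P-2}\ge1/2$, which gives $\Sigma_{ii}^2(1-\gamma_i^{P-1})\le8\tau$. For every other $i$, this last quantity is at most $16\tau$.

*Step 3: The estimate.* Let $B_k=A_kA_k^\top$ after $P-1$ probes. Since $(I-B_k)^2\preceq I-B_k$, Step 2 gives $\|(I-B_k)W_k\|_F^2\le16r\tau$. The estimated slice is $B_kW_k+A_k\Xi_k^\top$, and $\sum_k\|\Xi_k\|_F^2\le d\tau$. Therefore
$$\|\widehat{\mathcal W}-\mathcal W^*\|_F^2\le25rd\tau=K/N .\qquad∎$$

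*Regret of Algorithm 2.* Write $h=\operatorname{val}(\mathcal W^*)$, and assume $h>0$, since otherwise the regret is zero. Let $\mathcal X^*$ and $\widehat{\mathcal X}$ be optimal for $\mathcal W^*$ and $\widehat{\mathcal W}$. Let $\Delta$ be their distance, and put $g=\langle\mathcal X^*-\widehat{\mathcal X},\mathcal W^*\rangle$.

At their midpoint, the function $\|\cdot\|_F^2+d\|\cdot\|_{\rm u}^2$ is at most $1-\Delta^2/4$. Hence $h-g/2\le h\sqrt{1-\Delta^2/4}$, and so $g\ge h\Delta^2/4$. Optimality of $\widehat{\mathcal X}$ gives $g\le\Delta\|\widehat{\mathcal W}-\mathcal W^*\|_F$. Together,
$$
g\le4\|\widehat{\mathcal W}-\mathcal W^*\|_F^2/h. \tag{12}
$$

Work on the event of Lemma 6, and note that $\operatorname{val}$ is 1-Lipschitz. If the algorithm commits after an epoch of length $N$, then $h\ge\sqrt{KT}/N$. By (12), the remaining rounds cost at most $4\sqrt{KT}$ in total.

Each exploration round costs at most $2h$. If an epoch of length $N\le T$ ends without commitment, then
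$$Nh\le2\sqrt{KN}+\sqrt{KT}\le3\sqrt{KT}.$$
For the last such epoch, all exploration takes at most $4N$ rounds and so costs at most $24\sqrt{KT}$. If there is no such epoch, exploration costs at most $2\min\{K,T\}\le2\sqrt{KT}$. Thus $\mathbb E\operatorname{Reg}_T\le28\sqrt{KT}+2$, which gives the stated bound.

*Lower bound with known $L$.* Take $W_k=\alpha e_kg_k^\top$, where the $g_k^\top$ are the rows of a $d\times d$ standard Gaussian matrix $G$, and
$$\alpha=\tfrac1{10}\min\{1/d,\ d/\sqrt T\}.$$
The reward in round $t$ has mean $\alpha\langle x_t,\operatorname{vec}G\rangle$ for some $x_t$ determined by the arm, with $|x_t|\le1$. The posterior covariance of $\operatorname{vec}G$ is $(I+\alpha^2\sum_lx_lx_l^\top)^{-1}$, whose trace is at least $d^2-\alpha^2T$. The posterior mean therefore has expected squared norm at most $\alpha^2T$. It follows that
$$\mathbb E\langle\mathcal X_t,\mathcal W^*\rangle\le\alpha^2\sqrt T\le\alpha d/10.$$

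Let $\mathcal G$ now be the event that $\|G\|^2\le4.5d$ and $0.9d\le|g_k|^2\le1.1d$ for all $k$. Its probability tends to one. On $\mathcal G$, we have $\mathcal W^*\in\mathbb W_{1,5}(L)$, and rescaling $\mathcal W^*$ into $\mathbb X_d$ shows that $\operatorname{val}(\mathcal W^*)\ge\alpha d/3$. Moreover,
$$\mathbb E[1_{\mathcal G^c}\|\mathcal W^*\|_F]\le\alpha d\,\mathbb P(\mathcal G^c)^{1/2}.$$
For large $d$, these bounds give $\mathbb E[1_{\mathcal G}\operatorname{Reg}_T]\ge\alpha dT/5=\min\{T,d^2\sqrt T\}/50$.

Finally, $\mathbb W_{2,2}\subset\mathbb W_{r,\kappa}\subset\mathbb W_r$, so Theorem 2 gives the rate with unknown $L$. ∎
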